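# Sharp expansion bounds for non-convex $\ell_p$-ball projection and its Lagrangian dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto a convex set never increases the distance to a feasible point. For the $\ell_p$ ball with $0<p<1$, existing analyses allow this distance to double. We ask for the true factor, both for the exact projection and for the point recovered by the dual bisection method of Won, Lange and Xu. We determine the sharp dimension-free factor of the dual point, and that of the exact projection over weighted balls. Both tend to the golden ratio as $p\to0$ and equal $1+(\frac12+o(1))(1-p)^2\log^2(1-p)$ as $p\to1$. The factor of the exact projection onto the unweighted ball lies between them, and for every $p$ it is strictly larger than that of the dual point. The reciprocals of the two unweighted factors are the sharp restricted isometry thresholds of projected gradient descent. Closing the duality gap therefore makes the worst-case recovery guarantee strictly worse.

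## 1 Introduction

This paper concerns the stability of the problem

$$\min_{x\in\mathbb R^d}\ \tfrac12\|x-y\|^2\quad\text{subject to}\quad \|x\|_p\le r, \tag{P}$$

where $0<p<1$, $r>0$, and $\|\cdot\|$ is the Euclidean norm. We write $rB_p$ for the feasible set and $P_r(y)$ for the set of solutions. Problem (P) is usually an inner step of an iterative method, in which $y$ approximates an unknown feasible point $x$. What matters then is the constant in

$$\|w-x\|\le C\,\|y-x\|\qquad\text{for all }x\in rB_p, \tag{E}$$

where $w$ is the output of the step.

For convex balls one has $C=1$. For hard thresholding ($p=0$), the sharp constant is the golden ratio $\varphi=(1+\sqrt5)/2$ (Shen and Li, 2018; Zhao and Luo, 2023). In between, the analyses we know of use the factor $2$, which holds for every closed set (Bahmani and Raj, 2013; Oymak et al., 2018).

Won, Lange and Xu (2023) approach (P) through the univariate dual

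$$\max_{\mu\ge0}\ g(\mu),\qquad g(\mu)=\min_x\Big\{\tfrac12\|x-y\|^2+\frac\mu p\big(\|x\|_p^p-r^p\big)\Big\}. \tag{D}$$

They solve (D) by bisection and use the resulting minimizer of the Lagrangian inside projected gradient descent (PGD). Let $X_\mu(y)$ be the finite set of minimizers in (D). For $y\notin rB_p$, a *dual point* is an element of $X_{\mu^\star}(y)$, with $\mu^\star$ dual optimal, whose $\ell_p$ norm is smallest subject to being at least $r$. Up to the breaking of ties, it is the limit of bisection along its left endpoints. Let $D_r(y)$ be the set of dual points, and put $D_r(y)=\{y\}$ for $y\in rB_p$.

When the duality gap is positive, a dual point does not solve (P), although deleting any one of its nonzero entries makes it feasible. It is natural to ask how much stability is lost by using it. We show that, in the worst case, stability is gained.

Let $C_D$ and $C_P$ be the smallest constants for which (E) holds for all $d$, $r$, $y$ and all $w\in D_r(y)$ or $w\in P_r(y)$, respectively. Let $C_W$ be the corresponding constant for exact projection onto all weighted balls $\{x:\sum_i\omega_i|x_i|^p\le r^p\}$ with $\omega_i>0$. We give exact formulas for $C_D$ and $C_W$, and prove that

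$$1<C_D<C_P\le C_W<\varphi\qquad\text{for every }p\in(0,1).$$

For instance, at $p=1/2$,

$$C_D\approx1.32,\qquad 1.49<C_P\le C_W=\sqrt{27/11}\approx1.57.$$

We do not obtain a formula for $C_P$ itself, but the bounds determine its limit as $p\to0$ and the leading term of $C_P-1$ as $p\to1$. We also prove that $1/C_P$ and $1/C_D$ are the sharp restricted isometry thresholds for PGD with exact projections and with dual points.

Section 2 computes $C_D$, and Section 3 computes $C_W$. Section 4 compares the three constants. Section 5 discusses related work, Section 6 treats compressed sensing, and Section 7 lists what remains open.

## 2 Bounding the dual point via the proximal map

### 2.1 Basic properties

We use the following elementary facts.

1. If $y\notin rB_p$ and $w\in P_r(y)$, then $\|w\|_p=r$ and each $w_i$ lies between $0$ and $y_i$ (Bahmani and Raj, 2013).
2. If $y\notin rB_p$, then $g$ attains its maximum and every maximizer $\mu^\star$ is positive. By Danskin's formula for the one-sided derivatives of $g$, the set $X_{\mu^\star}(y)$ contains a point of $\ell_p$ norm at least $r$ and a point of $\ell_p$ norm at most $r$ (compare Won et al., 2023, Section 4).
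3. If $w\in X_\mu(y)$ with $\mu>0$ and $\|w\|_p=r$, then $w\in P_r(y)=D_r(y)$. Indeed, $g(\mu)=\frac12\|w-y\|^2$, so the gap is zero. For any dual optimal $\mu^\star$, the solutions of (P) are then exactly the points of $X_{\mu^\star}(y)$ with $\ell_p$ norm $r$.
4. Let $y_\theta=w+\theta(y-w)$ with $0<\theta<1$. If $w\in P_r(y)$, then $P_r(y_\theta)=\{w\}$. If $w\in X_\mu(y)$, then $X_{\theta\mu}(y_\theta)=\{w\}$. Both statements hold because $\|z-y_\theta\|^2-\theta\|z-y\|^2-(1-\theta)\|z-w\|^2$ does not depend on $z$.
5. If $0\le w\le y$ entrywise and $K\ge1$, then replacing $x$ by its entrywise absolute value does not increase $K\|x-y\|^2-\|x-w\|^2$. Only the term $-2\langle x,Ky-w\rangle$ changes.

The set $X_\mu(y)$ is a product of univariate proximal sets. It respects sign changes and satisfies

$$X_\mu(y)=\mu^{1/(2-p)}X_1\big(\mu^{-1/(2-p)}y\big). \tag{1}$$

Put

$$\sigma_0=\frac{2(1-p)}p,\qquad \beta=\sigma_0^{1/(2-p)},\qquad \tau=\beta+\beta^{p-1}.$$

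**Proposition 1** (Marjanovic and Solo, 2012, Theorem 1). *Let $y\ge0$ be a scalar. Then $w$ minimizes $\frac12(w-y)^2+|w|^p/p$ if and only if either $w=0$ and $y\le\tau$, or $w\ge\beta$ and $y=w+w^{p-1}$.*

We call such a pair $(w,y)$ a *proximal pair*.

### 2.2 A univariate inequality

We will prove (E) one coordinate at a time, by attaching a multiplier to the constraint $\|x\|_p^p\le\|w\|_p^p$. Coordinates where $w$ vanishes bound this multiplier from below, and coordinates where $x$ vanishes bound it from above. For $K>1$ the two bounds are

$$\Lambda_-(K)=\max_{c\ge\tau}\frac{c^2-K(c-\tau)^2}{c^p},\qquad \Lambda_+(K)=\min_{a\ge\beta}\frac{K(a+a^{p-1})^2-a^2}{a^p}.$$

The substitution $\sigma=a^{2-p}$ gives

$$\Lambda_+(K)=2K+\min_{\sigma\ge\sigma_0}\psi(\sigma),\qquad \psi(\sigma)=(K-1)\sigma+K/\sigma.$$

The function $\Lambda_-$ is finite, convex and nonincreasing, and it tends to $\infty$ as $K\downarrow1$. The function $\Lambda_+$ is concave, strictly increasing and at least $2K$. Hence they agree at exactly one $K>1$. From now on $K$ denotes this number and $\Lambda$ the common value. Rearranging the equation $\Lambda_-(K)=\Lambda_+(K)$ yields

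$$K=\max_{a\ge\beta,\ c\ge\tau}R(a,c),\qquad R(a,c)=\frac{a^{2-p}+c^{2-p}}{a^{-p}(a+a^{p-1})^2+c^{-p}(c-\tau)^2}. \tag{2}$$

The maximum is attained at the optimizers in $\Lambda_+$ and $\Lambda_-$. The next proposition shows that no other kind of coordinate imposes a further restriction.

**Proposition 2.** *For every proximal pair $(w,y)$ and every $x\in\mathbb R$,*

$$F(x):=K(x-y)^2-(x-w)^2+\Lambda\big(|x|^p-w^p\big)\ge0.$$

*Proof.* By property 5 we may assume $x\ge0$.

*Step 1: $w=0$.* Taking $c=\tau$ shows that $\Lambda\ge\tau^{2-p}$. Thus

$$\Lambda x^p\ge x^2\qquad\text{for }0\le x\le\tau, \tag{3}$$

which settles this range. For $x>\tau$ we have $(x-y)^2\ge(x-\tau)^2$, and the claim follows from $\Lambda=\Lambda_-(K)$.

*Step 2: reduction to $w=\beta$.* Let $w\ge\beta$. The case $x=w$ is trivial, so write $x=w(1+t)$ with $t\ge-1$ and $t\ne0$. Put $\sigma=w^{2-p}|t|$ and $q(t)=[(1+t)^p-1]/t$. Then

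$$\frac{F(x)}{w^p|t|}=\psi(\sigma)+\operatorname{sgn}(t)\,[\Lambda q(t)-2K]. \tag{4}$$

The function $q$ is decreasing. So, with $\sigma$ and the sign of $t$ fixed, the right side of (4) decreases as $|t|$ grows. We may increase $|t|$, and thereby decrease $w$, until $t=-1$ or $w=\beta$. If $t=-1$, then $\sigma\ge\sigma_0$ and the right side is $\psi(\sigma)+2K-\Lambda\ge0$. It remains to treat $(w,y)=(\beta,\tau)$.

*Step 3: $w=\beta$ and $0\le x<\beta$.* Suppose first that the minimizer of $\psi$ on $(0,\infty)$ is at least $\sigma_0$. Then $\Lambda\le2K+\psi(\sigma)$ for all $\sigma>0$. Since $q(t)\le q(-1)=1$, expression (4) is nonnegative.

Otherwise $\Lambda=2K+\psi(\sigma_0)$, so $F(0)=0$ and

$$\nu:=p\Lambda/2\ge pK+(1-p)(K-1)>K-1.$$

Both $0$ and $\beta$ minimize $\frac12(x-\tau)^2+x^p/p$. Therefore

$$F(x)\ge K(x-\tau)^2-(x-\beta)^2+\nu\big[(\beta-\tau)^2-(x-\tau)^2\big],$$

with equality at $x=0$ and $x=\beta$. The right side is a concave quadratic that is nonnegative at both points, so it is nonnegative between them.

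*Step 4: $w=\beta$ and $x>\beta$.* Define $x_1$ by $\beta(2x_1-\beta)=\Lambda\beta^p$, and let $F_0$ be the function $F$ of the pair $(0,\tau)$. Then $F(x)=F_0(x)+2\beta(x-x_1)$. By Step 1, this settles $x\ge x_1$.

For $\beta<x<x_1$ we use

$$F(x)\ge G(x):=(x-\tau)^2-(x-\beta)^2+\Lambda(x^p-\beta^p).$$

The function $G$ is concave and $G(\beta)>0$. It therefore suffices to show that

$$G(x_1)=\Lambda x_1^p-\tau(2x_1-\tau)$$

is nonnegative. If $x_1\le\tau$, this follows from (3).

If $x_1>\tau$, put $\bar\tau=\tau/\beta=1+p/(2-2p)$. Then $G(x_1)=\beta^2H(x_1/\beta)$, where

$$H(v)=2v^{1+p}-v^p-\bar\tau(2v-\bar\tau)$$

is convex. Bernoulli's inequality gives $\bar\tau^{1-p}\le1+p/2$. Consequently

$$H(\bar\tau)=\bar\tau^{1+p}\Big(\frac2{2-p}-\bar\tau^{1-p}\Big)\ge0,\qquad H'(\bar\tau)=2\bar\tau^p\Big(1+p-\frac p{2\bar\tau}-\bar\tau^{1-p}\Big)\ge0.$$

Thus $H\ge0$ on $[\bar\tau,\infty)$. $\square$

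### 2.3 The sharp constant

**Proposition 3.** *For all $\mu>0$, $x,y\in\mathbb R^d$ and $w\in X_\mu(y)$,*

$$\|w-x\|^2\le K\|y-x\|^2+\Lambda\mu\big(\|x\|_p^p-\|w\|_p^p\big). \tag{5}$$

*Moreover $C_D^2=K$, the maximum in (2).*

*Proof.* Inequality (5) follows by rescaling with (1) and summing Proposition 2 over the coordinates. If $y\notin rB_p$, $w\in D_r(y)$ and $x\in rB_p$, its last term is nonpositive. The case $y\in rB_p$ is trivial. Hence $C_D^2\le K$.

Conversely, let $(a,c)$ attain the maximum in (2), and put $\bar y=a+a^{p-1}$. For $k\ge1$ let $m=\lceil k(a/c)^p\rceil$ and $c_k=a(k/m)^{1/p}$. In $\mathbb R^{k+m}$ take

$$y=(\bar y\mathbf 1_k,\ \tau\mathbf 1_m),\qquad w=(a\mathbf 1_k,\ 0),\qquad x=(0,\ c_k\mathbf 1_m). \tag{6}$$

Then $w\in X_1(y)$ and $\|x\|_p=\|w\|_p=:r$, so $w\in D_r(y)$ by property 3. Finally, $\|w-x\|^2/\|y-x\|^2=R(a,c_k)$, which tends to $K$. $\square$

**Remark 1.** The same constant is sharp for dual points of weighted balls, since a weight only replaces $\mu$ by $\mu\omega_i$ in coordinate $i$. Approximate values of (2) follow; no proof depends on them.

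| $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $C_D$ | 1.58 | 1.47 | 1.32 | 1.16 | 1.03 |

## 3 Bounding the projection via a planar section

An exact projection need not minimize any Lagrangian, so Proposition 2 does not apply to it. We use instead the convexity of the ball in the variables $|x_i|^p$.

Call a nonempty closed set $\Omega\subseteq\mathbb R^d$ *$p$-solid* if it contains every $z$ such that

$$|z_i|^p\le(1-t)|v_i|^p+t|v'_i|^p\quad\text{for all }i$$

for some $v,v'\in\Omega$ and $t\in[0,1]$. This is the set version of lattice $p$-convexity (Lindenstrauss and Tzafriri, 1979). Weighted $\ell_p$ balls are $p$-solid. So are the mixed-norm balls $\{\sum_g\|x_g\|_q^p\le r^p\}$ with $q\ge p$, and all intersections of such sets.

For $t\in(0,1]$, $c>0$ and $u\ge0$, put

$$\alpha_t=t^{1/p},\qquad\gamma_t=1-(1-t)^{1/p},\qquad b(c,u)=\inf_{0<t\le1}\frac{c^2\alpha_t^2+\gamma_t^2+2u\gamma_t}{2c\alpha_t}.$$

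**Proposition 4.** *We have*

$$C_W^2=\sup_{c>0,\ u\ge0}\ \frac{1+c^2}{(1+u)^2+\big(c-b(c,u)\big)_+^2}. \tag{7}$$

*Moreover, $\|w-x\|\le C_W\|y-x\|$ whenever $\Omega$ is $p$-solid, $x\in\Omega$, and $w$ is a nearest point to $y$ in $\Omega$.*

*Proof.* Let $K'$ denote the supremum. Taking $u=0$ shows that $K'\ge1$. We first prove $\|w-x\|^2\le K'\|y-x\|^2$ for $p$-solid sets.

We may assume $y\ge0$. Then $0\le w\le y$, since clipping $w_i$ to $[0,y_i]$ preserves membership in $\Omega$. By property 5 we may also assume $x\ge0$. Let $o=\min(w,x)$ entrywise. The vectors $v=w-o$ and $v'=x-o$ are nonnegative and have disjoint supports.

If $v$ or $v'$ vanishes, the segment from $w$ to $x$ lies in $\Omega$. Then $\langle y-w,x-w\rangle\le0$, so $\|w-x\|\le\|y-x\|$. Otherwise rescale so that $\|v\|=1$, and put $c=\|v'\|$.

The power mean $M_t(\xi,\eta)=[(1-t)\xi^p+t\eta^p]^{1/p}$ is concave and positively homogeneous on $\mathbb R_+^2$, hence superadditive. Since $v_iv_i'=0$,

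$$M_t(w_i,x_i)\ge M_t(o_i,o_i)+M_t(v_i,v_i')=o_i+(1-\gamma_t)v_i+\alpha_tv_i'.$$

Thus $\Omega$ contains the planar arc

$$z_t=o+(1-\gamma_t)v+\alpha_tv'.$$

Use coordinates on the plane of this arc with origin $o$ and orthonormal basis $v,\ v'/c$. Then $w=(1,0)$, $x=(0,c)$ and $z_t=(1-\gamma_t,c\alpha_t)$. The orthogonal projection of $y$ onto the plane is a point $(1+u,b)$, where $u=\langle y-w,v\rangle\ge0$. The inequality $\|z_t-y\|\ge\|w-y\|$ reads

$$2bc\alpha_t\le c^2\alpha_t^2+\gamma_t^2+2u\gamma_t. \tag{8}$$

Hence $b\le b(c,u)$, and

$$\|y-x\|^2\ge(1+u)^2+\big(c-b(c,u)\big)_+^2.$$

Since $\|w-x\|^2=1+c^2$, the upper bound follows.

For the converse, fix $c$ and $u$. Take the weighted ball $\{z\in\mathbb R^2:|z_1|^p+|z_2/c|^p\le1\}$ and $y=(1+u,\min\{c,b(c,u)\})$. The nearest points lie on the boundary in the first quadrant, which is the arc above. By (8), $w=(1,0)$ is one of them. The point $x=(0,c)$ then gives the ratio in (7). $\square$

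Any single $t$ gives an explicit bound. Add to $(1+u)^2+(c-b)^2$ the quantity $\lambda(2bc\alpha_t-c^2\alpha_t^2-\gamma_t^2-2u\gamma_t)$, which is nonpositive by (8) when $\lambda\ge0$. The minimum of the sum over $b\in\mathbb R$ and $u\ge0$ is

$$c^2\big[1-\lambda\alpha_t^2-(1-\lambda\alpha_t)^2\big]+\big[1-\lambda\gamma_t^2-(\lambda\gamma_t-1)_+^2\big].$$

Therefore, for all $t\in(0,1]$ and $\lambda\ge0$,

$$C_W^{-2}\ge1-\max\big\{\lambda\alpha_t^2+(1-\lambda\alpha_t)^2,\ \ \lambda\gamma_t^2+(\lambda\gamma_t-1)_+^2\big\}. \tag{9}$$

**Remark 2.** The constants $C_P$ and $C_D$ carry over to Schatten-$p$ balls in the Frobenius norm. Let $Y=U\operatorname{diag}(y)V^T$ be a singular value decomposition, and let $W=U\operatorname{diag}(w)V^T$ with $w\in P_r(y)$ or $w\in D_r(y)$. Let $C$ be the corresponding constant. Since $C^2y-w\ge0$, von Neumann's trace inequality gives $\langle X,C^2Y-W\rangle\le\langle x,C^2y-w\rangle$ for a suitable ordering $x$ of the singular values of $X$. If $\|x\|_p\le r$, then

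$$C^2\|Y-X\|_F^2-\|W-X\|_F^2\ge C^2\|y-x\|^2-\|w-x\|^2\ge0.$$

## 4 Comparing the constants

### 4.1 The exact projection is strictly more expansive

Example (6) has zero duality gap, so $C_P\ge C_D$. Enlarging its radius slightly gives strict inequality.

**Proposition 5.** *For every $p\in(0,1)$ we have $C_P>C_D$.*

*Proof.* Keep $a$, $c$, $m$ and $y$ as in (6). For a small fixed $\eta>0$, set

$$a_k=a+\eta/k,\qquad c_k=a_k(k/m)^{1/p},\qquad w=(a_k\mathbf 1_k,0),\qquad x=(0,c_k\mathbf 1_m).$$

Let $r=\|w\|_p=\|x\|_p$. Implied constants below do not depend on $k$ or $\eta$.

We first show that $w\in P_r(y)$ for all $k$ when $\eta$ is small. On $[0,\bar y^p]$, let $\ell_i(v)$ be the function $\frac12(v^{1/p}-y_i)^2+v/p$ minus its minimum. There are at most two distinct functions $\ell_i$. By Proposition 1, the zero set $Z_i$ of $\ell_i$ is $\{0,\beta^p\}$ if $y_i=\tau$, and $\{a^p\}$ if $y_i>\tau$.

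We have $\ell_i'(0)=1/p$. Also $\ell_i''>0$ at each positive zero, because $1-(1-p)z^{p-2}\ge1-p/2$ for $z\ge\beta$. By compactness, $\ell_i(v)$ is at least a positive constant times $\operatorname{dist}(v,Z_i)^2$.

Take $z\in P_r(y)$ and put $v_i=z_i^p$. For small $\eta$ we have $y\notin rB_p$, so $0\le z\le y$ and $\sum_iv_i=ka_k^p$. On this sphere the objective of (P) equals $\sum_i\ell_i(v_i)$ plus a constant. Comparison with $w$ gives

$$\sum_i\ell_i(v_i)\le k\,\ell_1(a_k^p)=O(\eta^2/k).$$

Let $\bar v_i$ be a point of $Z_i$ nearest to $v_i$. Since $k+m=O(k)$, the Cauchy–Schwarz inequality yields $\sum_i|v_i-\bar v_i|=O(\eta)$. Hence $\sum_i\bar v_i-ka^p=O(\eta)$.

This last number is an integer multiple of $\beta^p$, so it vanishes for small $\eta$. If $a>\beta$, it follows that $\bar v=(a^p\mathbf 1_k,0)$. If $a=\beta$, all $y_i$ are equal and we can permute $z$ to reach the same conclusion.

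Put $\lambda=\ell_1'(a_k^p)=O(\eta)$. Since $\ell_1$ is convex near $a^p$ and $\ell_i'(0)=1/p$, for small $\eta$ we have

$$\ell_i(v_i)\ge\ell_1(a_k^p)+\lambda(v_i-a_k^p)\quad(i\le k),\qquad \ell_i(v_i)\ge\lambda v_i\quad(i>k).$$

Summing gives $\sum_i\ell_i(v_i)\ge k\ell_1(a_k^p)$. Thus $w\in P_r(y)$.

Now fix such an $\eta$ and let $k\to\infty$. Since $r^p=ka_k^p=mc_k^p$,

$$\frac{\|w-x\|^2-K\|y-x\|^2}{r^p}=\big[a_k^{2-p}-K\bar y^2a_k^{-p}\big]+\frac{c_k^2-K(c_k-\tau)^2}{c_k^p}.$$

As a function of $a_k$, the bracket has value $-\Lambda$ and positive derivative at $a$. It therefore exceeds $-\Lambda$ by at least a positive multiple of $1/k$.

The function maximized in $\Lambda_-$ has positive derivative at $\tau$, so its maximizer $c$ is interior. As $c_k=c+O(1/k)$, the last term is $\Lambda+O(1/k^2)$. The sum is positive for large $k$, which proves $C_P^2>K$. $\square$

### 4.2 The endpoints and the case $p=1/2$

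**Proposition 6.** *Let $C$ be any of $C_D$, $C_P$, $C_W$.*

*(a) We have $C<\varphi$ for every $p$, and $C\to\varphi$ as $p\to0$.*

*(b) As $p\to1$, we have $C=1+\big(\tfrac12+o(1)\big)(1-p)^2\log^2(1-p)$.*

*(c) At $p=1/2$, we have $C_W=\sqrt{27/11}$ and $C_P>1.49$.*

*Proof.* (a) In (9), choose $t$ with $\alpha_t=1/\varphi$, so that $\gamma_t<1$. At $\lambda=1/\varphi$ the first entry of the maximum equals $1/\varphi$ and has negative derivative in $\lambda$. The second entry is less than $1/\varphi$. A slightly larger $\lambda$ therefore gives $C_W^{-2}>1-1/\varphi=\varphi^{-2}$.

As $p\to0$ we have $\tau/\beta\to1$, and so

$$C_D^2\ge R(\beta,\varphi\beta)\to\frac{1+\varphi^2}{1+(\varphi-1)^2}=\varphi^2.$$

(b) Put $\varepsilon=1-p$ and $L=\varepsilon\log(1/\varepsilon)$. Taking $\lambda=2/(\alpha_t+\gamma_t)-1$ in (9) gives

$$C_W^{-2}\ge\Big[1-\Big(\frac{\gamma_t-\alpha_t}{\gamma_t+\alpha_t}\Big)^2\Big]\Big(1-\frac{\alpha_t+\gamma_t}2\Big).$$

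For $t=\varepsilon^2$ we have $\alpha_t/t=1-2L+o(L)$ and $1\le\gamma_t/t\le1/p=1+o(L)$. Hence $C_W^{-2}\ge1-L^2+o(L^2)$.

For the other direction, take $a=c=1/L$ in (2). Since $\beta\sim2\varepsilon$, we have $\tau=1+L+o(L)$. Also $a^{-\varepsilon}=1-L+o(L)$. Thus

$$C_D^{-2}\le\frac1{R(a,a)}=1-\frac{\tau-a^{-\varepsilon}}a+\frac{\tau^2+a^{-2\varepsilon}}{2a^2}=1-L^2+o(L^2).$$

(c) Here $\alpha_t=t^2$ and $\gamma_t=t(2-t)$. With $t=2/3$ and $\lambda=3/4$, both entries of the maximum in (9) equal $16/27$. Hence $C_W^2\le27/11$. Equality holds in (7) at $(c,u)=(\sqrt2,0)$, where $b(c,u)=2\sqrt2/3$.

For $C_P$, take $r=4$ and

$$y=(1,1,\tfrac89),\qquad w=(1,1,0),\qquad x=(0,\tfrac{16}{25},\tfrac{36}{25}).$$

Then $\|x\|_p=r$ and $\|w-x\|^2/\|y-x\|^2>2.23>1.49^2$. It remains to check that $w\in P_r(y)$.

By property 1, a projection has the form $z=((1-s_1)^2,(1-s_2)^2,s^2)$, with $s_i\ge0$ and $s=s_1+s_2<0.95$. With $\Delta=(s_1-s_2)^2/4$,

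$$\|z-y\|^2-\|w-y\|^2=\tfrac98s^2\big(s-\tfrac49\big)^2+(3s^2-12s+8)\Delta+2\Delta^2.$$

For $s\le0.8$ every term is nonnegative. For $0.8<s<0.95$ the first term exceeds $0.09$, and the other two sum to at least $-0.7\Delta+2\Delta^2>-0.07$. $\square$

## 5 Related work

### 5.1 Hard thresholding

The closest earlier result is the tight bound of Shen and Li (2018), which gives (E) with $C=\varphi$ for the set of $k$-sparse vectors. Zhao and Luo (2023) prove a localized form and deduce that iterative hard thresholding succeeds when the restricted isometry constant of order $3k$ is below $1/\varphi$. Their extremal example moves mass from one block of coordinates to another, as does (6). Hard thresholding leaves retained entries unchanged and charges equally for all of them. For $p>0$ neither is true, and Propositions 2 and 4 are needed to handle the resulting trade-offs.

### 5.2 Projected gradient descent for $0<p<1$

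Bahmani and Raj (2013) prove recovery of $k$-sparse signals by PGD with exact projections. For unit step size, their condition on the restricted isometry constant of order $3k$ is

$$\delta_{3k}<\tfrac12\Big(1+\sqrt{2p}\,\big(\tfrac2{2-p}\big)^{1/2-1/p}\Big)^{-2}.$$

The right side decreases from $1/2$ to $1/8$ as $p$ increases. The thresholds of Section 6 exceed $1/\varphi$ for all $p$ and tend to $1$ as $p\to1$, but they concern a larger constant multiple of $k$.

Oymak et al. (2018) treat general non-convex constraints with a factor $2$. Their inequality involves only the projection of $y-x$ onto the cone of feasible directions, so (E) cannot simply be substituted for it. Proposition 7 provides the localization that we need.

### 5.3 Relative concavity

Liu and Barber (2020) measure thresholding rules, including $\ell_p$ thresholding, by their relative concavity. Their constraint is a sparsity level, and their comparison points are strictly sparser than the output. Here the comparison point ranges over the whole $\ell_p$ ball. From their work we take the idea of turning an extremal triple into an objective with a spurious fixed point. Our construction must also ensure that PGD reaches that point from the origin.

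### 5.4 Computing the projection

Won et al. (2023) give a condition for zero duality gap and report small gaps in experiments. Yang et al. (2022) point out that Lagrangian methods can return infeasible points, and develop a feasible reweighting method. These papers assess an output by how well it solves (P). By Propositions 3 and 5, the most expansive instances of (P) all have positive gap, and the dual point is less expansive on them.

## 6 Compressed sensing

Let $s\ne0$ have at most $k$ nonzero entries, let $b=As+\xi$, and set $r=\|s\|_p$. For $\Pi\in\{P,D\}$, consider

$$x^{n+1}\in\Pi_r\big(x^n+A^T(b-Ax^n)\big),\qquad x^0=0. \tag{10}$$

This is the iteration in the experiments of Won et al. (2023), with the constant step size absorbed into $A$ and $b$. The restricted isometry constant is $\delta_N(A)=\max_{|T|\le N}\|I-A_T^TA_T\|$, in the operator norm. Throughout this section, $C=C_\Pi$ and $c_p=(2-p)/(1-p)$.

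The iterates need not be sparse, so we first localize (E). The block decomposition in the proof is standard; see Bahmani and Raj (2013).

**Proposition 7.** *Let $j\ge1$ be an integer and $\zeta=j^{1/2-1/p}$. Let $w\in\Pi_r(y)$, $h=w-s$ and $S=\operatorname{supp}s$. There are disjoint sets $T_0,T_1,\dots$ covering the support of $h$, with $S\subseteq T_0$, $|T_0\setminus S|\le jk+1$ and $|T_l|\le jk$ for $l\ge1$, such that*

$$\sum_{l\ge1}\|h_{T_l}\|\le\zeta\|h\|,\qquad(1-Cc_p\zeta)\|h\|\le C\|(y-s)_{T_0}\|.$$

*Proof.* We use two facts, both trivial when $y\in rB_p$.

First, deleting any nonzero entry of $w$ leaves a point of $rB_p$. This needs proof only for a dual point with $\|w\|_p>r$. By property 2, such a point has a nonzero entry at which the proximal map is two-valued. Deleting that entry gives another element of $X_{\mu^\star}(y)$, whose $\ell_p$ norm is below $r$ by minimality. By Proposition 1, no nonzero entry of $w$ has smaller magnitude.

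Second, $|y_i|\le c_p|w_i|$ for all but at most one $i\in\operatorname{supp}w$. Indeed, on the support we have $|y_i|/|w_i|=1+\mu|w_i|^{p-2}$ for a Lagrange multiplier $\mu$. The Hessian of the Lagrangian on the support is diagonal, with entries $1-\mu(1-p)|w_i|^{p-2}$. It is positive semidefinite for a dual point, and positive semidefinite on a hyperplane for a projection. So at most one entry is negative, which gives the claim.

Let $U=\operatorname{supp}w\setminus S$. If $U$ is nonempty, remove one index from it, choosing the exceptional index of the second fact if it lies in $U$. Call the remainder $U'$. By the first fact and Hölder's inequality,

$$\|h_{U'}\|_p\le\|h_S\|_p\le k^{1/p-1/2}\|h\|.$$

Sort $U'$ by decreasing $|h_i|$ and cut it into consecutive blocks $U_0,U_1,\dots$ of size $jk$, the last possibly smaller. Put $T_0=S\cup(U\setminus U')\cup U_0$ and $T_l=U_l$ for $l\ge1$. Then

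$$\sum_{l\ge1}\|h_{T_l}\|\le(jk)^{1/2-1/p}\sum_{l\ge0}\|h_{U_l}\|_p\le(jk)^{1/2-1/p}\|h_{U'}\|_p\le\zeta\|h\|.$$

Finally let $J=S\cup U$. We have $\|h\|\le C\|(y-s)_J\|$. For projections this holds because $w_J\in P_r(y_J)$. For dual points it follows from (5) on the coordinates $J$, or from $w=y$. By the second fact,

$$\|(y-s)_J\|\le\|(y-s)_{T_0}\|+c_p\sum_{l\ge1}\|h_{T_l}\|,$$

which completes the proof. $\square$

**Proposition 8.** *The restricted isometry threshold of iteration (10) is $1/C$, in the following sense.*

*(a) Let $\delta<1/C$. Choose $j$, depending only on $p$ and $\delta$, so that $\zeta=j^{1/2-1/p}$ satisfies*

$$\chi:=1-C\delta(1+\zeta)-Cc_p\zeta>0.$$

*If $\delta_{(2j+3)k}(A)\le\delta$, then every sequence (10) satisfies*

$$\|x^n-s\|\le\rho^n\|s\|+\frac{\sqrt2\,C}{\chi}\|\xi\|,\qquad\rho=\frac{C\delta(1+\zeta)}{1-Cc_p\zeta}<1.$$

*(b) Let $1/C<\delta<1$. There are a signal $s$ and a square matrix $A$, with $\delta_N(A)\le\delta$ for every $N$, for which the noiseless sequence (10) is uniquely determined and satisfies $x^1=x^2=\cdots\ne s$.*

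*Proof.* (a) Put $M=I-A^TA$ and $h'=x^n-s$. The argument $y$ of $\Pi_r$ in (10) satisfies $y-s=Mh'+A^T\xi$. Let $(T_l')$ and $(T_l)$ be the sets of Proposition 7 for $x^n$ and $x^{n+1}$. For $n=0$, use the single set $T_0'=S$. Each union $T_0\cup T_l'$ has at most $(2j+3)k$ elements. Hence

$$\|(y-s)_{T_0}\|\le\delta\sum_{l\ge0}\|h'_{T_l'}\|+\sqrt{1+\delta}\,\|\xi\|\le\delta(1+\zeta)\|h'\|+\sqrt2\,\|\xi\|.$$

Apply Proposition 7 and sum the geometric series, using $(1-Cc_p\zeta)(1-\rho)=\chi$.

(b) Choose a radius $r$ and points $x\in rB_p$, $y$ and $w\in P_r(y)$ with

$$\|y-x\|<\delta\|w-x\|.$$

Necessarily $y\notin rB_p$. When $\Pi=D$, take these points from (6), so that also $w\in X_\mu(y)$ for some $\mu>0$. By property 4 we may assume $P_r(y)=\{w\}$. After shrinking $x$ slightly, we may also assume $\|x\|_p<r$.

*Step 1: adding a large coordinate.* For large $Y$ put $\tilde y=(Y,y)$. We construct a radius $\tilde r$ and a point $\tilde w=(w_0,w')\in P_{\tilde r}(\tilde y)$ such that $w'\to w$ and $w_0-Y\to0$ as $Y\to\infty$.

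When $\Pi=D$, take $w'=w$, $w_0\in X_\mu(Y)$ and $\tilde r=\|\tilde w\|_p$. Then $\tilde w\in X_\mu(\tilde y)$, and property 3 applies.

When $\Pi=P$, take $\tilde r^p=r^p+Y^p$ and any projection $\tilde w$. Comparison with $(Y,w)$ gives

$$(Y-w_0)^2+\|w'-y\|^2\le\|w-y\|^2.$$

Thus $Y-w_0$ is bounded, and $\|w'\|_p^p=r^p+Y^p-w_0^p\to r^p$. Every limit point of $w'$ therefore lies in $P_r(y)=\{w\}$. The displayed inequality then forces $Y-w_0\to0$.

In both cases, apply property 4 with $\theta=1-1/Y$. This replaces $\tilde y$ by a point $(y_0,y')$, still denoted $\tilde y$, for which $\Pi_{\tilde r}(\tilde y)=\{\tilde w\}$, $y'\to y$ and $y_0-w_0\to0$.

*Step 2: the signal.* Put $s=(s_0,x)$, where $s_0=y_0+\langle w',y'-x\rangle/w_0$. Then $e=\tilde y-s$ is orthogonal to $\tilde w$, and $s_0-w_0\to0$. Let $h$ be the component of $\tilde w-s$ orthogonal to $\tilde w$. Since $\tilde w/\|\tilde w\|$ tends to the new coordinate vector,

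$$\|e\|\to\|y-x\|,\qquad\|h\|\to\|w-x\|,\qquad\Delta:=\tilde r^p-\|s\|_p^p\to r^p-\|x\|_p^p>0.$$

Fix $Y$ so large that $\|e\|<\delta\|h\|$ and $\Delta>0$.

Now append $m$ coordinates in which $\tilde y$ and $\tilde w$ vanish and $s$ equals $(\Delta/m)^{1/p}$. This makes $\|s\|_p=\tilde r$. It preserves both $e\perp\tilde w$ and $\Pi_{\tilde r}(\tilde y)=\{\tilde w\}$. The appended part of $s$ has Euclidean length $\Delta^{1/p}m^{1/2-1/p}$, so $\|e\|<\delta\|h\|$ still holds for large $m$.

*Step 3: the matrix.* The nonzero vectors $e$ and $h$ lie in $\tilde w^\perp$. A reflection of this subspace, or its identity map, takes $h/\|h\|$ to $e/\|e\|$. Multiply it by $\|e\|/\|h\|$ and extend it by zero on $\tilde w$. The result is a symmetric matrix $M$ with

$$M\tilde w=0,\qquad Mh=e,\qquad\|M\|<\delta.$$

Set $A=(I-M)^{1/2}$. The gradient step in (10) is $z\mapsto s+M(z-s)$. It sends both $0$ and $\tilde w$ to $s+Mh=\tilde y$. Hence $x^n=\tilde w\ne s$ for all $n\ge1$. $\square$

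Padding $s$ with zeros and $A$ with an identity block makes the signal in (b) arbitrarily sparse relative to the dimension.

By Proposition 5, the interval $(1/C_P,1/C_D)$ is nonempty for every $p$. For $\delta$ in this interval, PGD with dual points recovers every sparse signal under the hypothesis of (a), whereas PGD with exact projections can stall after one step. At $p=1/2$ the threshold is about $0.76$ for dual points. For exact projections it lies between $0.63$ and $0.68$.

## 7 Discussion

The factor $2$ is never sharp for $\ell_p$ balls. The true factor is below the golden ratio, and its excess over $1$ vanishes almost quadratically as the ball becomes convex. The dual point has a strictly smaller factor than the projection it approximates, and a strictly larger recovery threshold.

Three questions remain. The first is the exact value of $C_P$ for unweighted balls, which we have only placed in $(C_D,C_W]$. The second is the threshold at a prescribed order such as $3k$, or with adaptive step sizes. The third is whether the advantage of the dual point, proved here in the worst case, persists for random sensing matrices.
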